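# Nonlinear Performative Prediction without a Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Liu and Liu proved that retraining a kernel support vector machine with parameter $C$ converges to a performatively stable model if the distribution map is $\varepsilon$-sensitive and $\varepsilon C<1$. We extend this theorem to all values of $\varepsilon C$. Under a weaker sensitivity hypothesis, damped retraining finds a single model whose stability residual is at most $\omega C$, up to any prescribed error and in a dimension-free number of deployments. Here $\omega$ measures the circulation of the feedback around closed paths. The bound $\omega C$ is optimal, including its constant. We show that $\omega=0$ whenever individuals choose their features from a menu to optimize their score and their labels respond arbitrarily to that score. For $\omega=0$, the rate $T^{-1/2}$ after $T$ deployments is optimal in the worst case. For Lipschitz label responses, convergence is moreover linear at every $\varepsilon C$, for almost every center of the regularizer. We also prove finite-sample guarantees with no threshold.

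**Keywords:** Performative Prediction; Performative Stability; Kernel Methods; Repeated Risk Minimization

## 1. Introduction

In performative prediction [2], deploying a model $\theta$ determines the distribution $\mathcal D(\theta)$ on which it is evaluated. A firm with a poor credit score, for example, may restructure its accounts, and may also fail because lenders withdraw. The first reaction changes its features and the second changes its label.

Two objectives are studied in this setting. A performatively optimal model has the smallest loss once its own effect on the data is counted. A performatively stable model minimizes the loss on the distribution it induces, so retraining leaves it unchanged. This paper concerns stability.

Classical analyses show that retraining converges when a ratio $\rho$ of feedback strength to curvature is below one [2–4]. Zhong, Liu and Liu [1] proved such a theorem for the kernel maximum margin classifier, with $\rho=\varepsilon C$, and enforce $\rho<1$ by lowering $C$. This remedy is costly. With a normalized kernel and $C\le1$, the hinge is linear on all candidate solutions, and the classifier reduces to a weighted difference of class means.

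Little is possible in general beyond the threshold. Accuracy $\delta$ is attainable when $\rho$ exceeds one by a small multiple of $\delta$ [5]. For a larger multiple, the problem is PPAD-hard and needs exponentially many retraining queries [6]. Farina and Perdomo find stable *mixtures* of models for arbitrary maps [7, 8], and extract a single model when $\rho\le1$ [8]. Hardt [9] treats strong feedback when retraining is affine. Closer to our method, Piliouras and Yu [10] use a potential function in a multi-agent model, Dong, Zhang and Ratliff [11] view retraining as a perturbed gradient flow, and Li and Wai [12] obtain stationarity up to a bias that grows with the sensitivity. These results do not provide a single stable kernel classifier under strong nonlinear feedback.

We show that the attainable accuracy is governed by the rotational part of the feedback, while its strength affects the number of steps. Our contributions are as follows.

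- We extend the main theorem of [1] to every $\varepsilon C$, with a residual bound in terms of a circulation constant $\omega$ (Theorem 2.1).
- For $\omega=0$ and a compact form of sensitivity, we prove linear convergence at every $\varepsilon C$, after an arbitrarily small generic shift of the regularizer (Theorem 2.2).
- We give finite-sample bounds without the condition $2\varepsilon C<1$ of [1]. With no sensitivity assumption at all, we obtain mixtures of arbitrarily small diameter (Theorem 2.3).
- We prove that $\omega=0$ for a broad class of populations (Theorem 3.1), and give lower bounds for both terms of Theorem 2.1 (Theorem 3.2).

Section 2 presents the method and its guarantees. Section 3 evaluates them on concrete distribution maps and against lower bounds. Section 4 concludes.

## 2. Nonlinear Performative Prediction via Damped Retraining

We first state the problem and define sensitivity and circulation. We then derive the population and finite-sample guarantees, and finally give an algorithm that does not need to know $\varepsilon$.

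### 2.1. Problem Statement

Let $\phi$ map features into a separable real Hilbert space $\mathcal H$, and write $z=y\phi(x)$ for an example with label $y\in\{\pm1\}$. We assume that $\mathcal D$ is a Markov kernel and that $\mathbb E_{\mathcal D(\theta)}\|z\|^2\le1$. This holds for the RBF kernel, and for any bounded kernel after rescaling. Define
$$
\ell_\theta(w)=\mathbb E_{\mathcal D(\theta)}(1-\langle w,z\rangle)_+,\qquad
L_\theta(w)=\tfrac12\|w\|^2+C\ell_\theta(w),\qquad
G(\theta)=\arg\min_w L_\theta(w).
$$
A model is *stable* if $G(\theta)=\theta$. We measure instability by
$$
r(\theta)=\|G(\theta)-\theta\|,\qquad \operatorname{gap}(\theta)=L_\theta(\theta)-L_\theta(G(\theta)).
$$

Put
$$
m_\theta(w)=\mathbb E_{\mathcal D(\theta)}\big[z\,\mathbf 1\{\langle w,z\rangle<1\}\big],\qquad F(\theta)=\theta-Cm_\theta(\theta).
$$
Then $w-Cm_\theta(w)\in\partial L_\theta(w)$. Since $L_\theta$ is 1-strongly convex,
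$$
\langle F(\theta),w-\theta\rangle\le L_\theta(w)-L_\theta(\theta)-\tfrac12\|w-\theta\|^2, \tag{1}
$$
$$
L_\theta(w)-L_\theta(G(\theta))\ge\tfrac12\|w-G(\theta)\|^2. \tag{2}
$$
In particular, $r^2\le2\operatorname{gap}$.

The optimality condition for $G(\theta)$ reads
$$
G(\theta)=C\,\mathbb E_{\mathcal D(\theta)}[\alpha(z) z],\qquad 0\le\alpha\le1,\qquad \alpha(z)=0\ \text{ if }\langle G(\theta),z\rangle>1. \tag{3}
$$
It gives $\|G(\theta)\|\le C$ and $\|G(\theta)\|^2\le C$. Thus $G$ takes values in the centered ball $B$ of radius $R=\min\{C,\sqrt C\}$.

We work on a closed convex set $\Theta$ with $G(\Theta)\subseteq\Theta$, such as $B$ or $\mathcal H$. Starting from $\theta_0\in\Theta$, *damped repeated risk minimization* (RRM) is
$$
\theta_{t+1}=(1-\gamma)\theta_t+\gamma G(\theta_t),\qquad 0<\gamma\le1. \tag{4}
$$
The procedure of [1] is the case $\gamma=1$. Unlike lowering $C$, damping does not change the stable models.

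### 2.2. Definitions of Sensitivity and Circulation

**Definition 2.1 ($\varepsilon$-sensitivity).** Write $\rho=\varepsilon C$. The map $\mathcal D$ is $\varepsilon$-sensitive if, for all $\theta,\theta'\in\Theta$,
$$
L_\theta(G(\theta'))-L_\theta(G(\theta))\le\tfrac12\rho^2\|\theta-\theta'\|^2. \tag{5}
$$

This follows from the hypotheses used in [1]. With $d=G(\theta')-G(\theta)$, the definition there is
$$
|\langle m_\theta(G(\theta'))-m_{\theta'}(G(\theta')),d\rangle|\le\varepsilon\|\theta-\theta'\|\|d\|.
$$
The proof there also uses the first-order condition $\langle G(\theta')-Cm_{\theta'}(G(\theta')),d\rangle\le0$, which is valid when no mass lies exactly on the margin. Under these two conditions, the left side of (5) is at most
$$
\langle G(\theta')-Cm_\theta(G(\theta')),d\rangle-\tfrac12\|d\|^2
\le\rho\|\theta-\theta'\|\|d\|-\tfrac12\|d\|^2\le\tfrac12\rho^2\|\theta-\theta'\|^2 .
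$$
We never assume that the loss is differentiable.

Next, define the integral of $F$ along a segment,
$$
W(\theta,\theta')=\int_0^1\langle F(\theta+s(\theta'-\theta)),\theta'-\theta\rangle\,ds .
$$

**Definition 2.2 (circulation).** The circulation $\omega$ of $\mathcal D$ is the least nonnegative number such that every closed polygon $u_0,u_1,\dots,u_n=u_0$ in $\Theta$ satisfies
$$
\Big|\sum_{i<n}W(u_i,u_{i+1})\Big|\le\omega C\sum_{i<n}\|u_{i+1}-u_i\|.
$$

The term $\theta$ in $F$ integrates to zero around a polygon, and $\|m_\theta\|\le1$. Hence every map has a circulation $\omega\in[0,1]$. The definition is modeled on the closed-path criteria for potential and near-potential games [13, 14].

Set
$$
\Delta=\sup_{\theta\in\Theta}\big\{W(\theta,\theta_0)+\omega C\|\theta-\theta_0\|\big\}.
$$
This is finite, because $W(\theta,\theta_0)\le\frac12\|\theta_0\|^2-\frac12\|\theta\|^2+C\|\theta-\theta_0\|$. Closing a polygonal path $\theta_0,\dots,\theta_T$ in $\Theta$ with one more segment gives
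$$
-\sum_{t<T}W(\theta_t,\theta_{t+1})\le\Delta+\omega C\sum_{t<T}\|\theta_{t+1}-\theta_t\|. \tag{6}
$$
If $\omega=0$, the potential $\Phi(\theta)=W(\theta_0,\theta)$ satisfies $\Phi(\theta')-\Phi(\theta)=W(\theta,\theta')$. It is therefore continuous, and $\Delta=\Phi(\theta_0)-\inf_\Theta\Phi$.

For $\theta_0=0$ there is a bound that involves neither $\varepsilon$ nor the dimension:
$$
\Delta\le C(1+\log_+C)+\omega^2C^2. \tag{7}
$$
To see this, let $u=\|\theta\|$. The indicator in $m$ gives $\langle m_{s\theta}(s\theta),\theta\rangle\le\min\{u,1/s\}$. Integrating over $s$ yields $W(\theta,0)\le-u^2/2+C(1+\log_+u)$. Now use $\omega Cu-u^2/4\le\omega^2C^2$ and $C(1+\log_+u)-u^2/4\le C(1+\log_+C)$.

### 2.3. Performative Stability at Every Sensitivity

**Theorem 2.1.** *Let $\mathcal D$ be $\varepsilon$-sensitive, let $\rho=\varepsilon C$, and let $\theta_t$ follow (4).*

1. *$G$ is $\rho$-Lipschitz. If $\rho<1$, there is a unique stable model $\theta_{PS}\in\Theta$, and*
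$$\|\theta_t-\theta_{PS}\|\le(1-\gamma+\gamma\rho)^t\|\theta_0-\theta_{PS}\|.$$
2. *Let $\rho$ be arbitrary, $\gamma\le1/(1+\rho)$ and $c_\gamma=1-\gamma(1+\rho)/2$. Then for every $T\ge1$,*
$$
\Big(\frac1T\sum_{t<T}r(\theta_t)^2\Big)^{1/2}\le\frac{\omega C}{c_\gamma}+\sqrt{\frac{\Delta}{c_\gamma\gamma T}}. \tag{8}
$$
3. *If $\omega=0$ and $\gamma=1/(1+\rho)$, then $\sum_{t\ge0}r(\theta_t)^2\le2(1+\rho)\Delta$. If also all examples $z$ lie in one compact set, then stable models exist and the distance from $\theta_t$ to the set of stable models tends to zero.*

Part 1 with $\gamma=1$ is the main theorem of [1]. In part 2, $c_\gamma\to1$ as $\gamma\to0$, so every residual larger than $\omega C$ is attainable.

**Proof.** Inequalities (2) and (5) show that $G$ is $\rho$-Lipschitz. Part 1 then follows from the contraction principle.

For part 2, fix $\theta\in\Theta$ and put $d=G(\theta)-\theta$ and $r=\|d\|$. Let $u_s=\theta+sd$ for $0\le s<\gamma$. Since $G(\theta)-u_s=(1-s)d$,
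$$
r(u_s)\ge\|G(\theta)-u_s\|-\|G(u_s)-G(\theta)\|\ge(1-s-\rho s)r\ge0 .
$$
Apply (1) at $u_s$ with $w=G(\theta)$, and then (5) and (2):
$$
\begin{aligned}
(1-s)\langle F(u_s),d\rangle
&\le\big[L_{u_s}(G(\theta))-L_{u_s}(G(u_s))\big]-\operatorname{gap}(u_s)-\tfrac12(1-s)^2r^2\\
&\le\tfrac12r^2\big[\rho^2s^2-(1-s-\rho s)^2-(1-s)^2\big]\\
&=-(1-s)\big(1-(1+\rho)s\big)r^2 .
\end{aligned}
$$
Dividing by $1-s$ and integrating over $[0,\gamma)$ gives
$$
W(\theta_t,\theta_{t+1})\le-c_\gamma\gamma\,r(\theta_t)^2 .
$$
Let $\bar r$ be the left side of (8). The path has length $\gamma\sum_{t<T} r(\theta_t)\le\gamma T\bar r$, so (6) yields
$$
c_\gamma\gamma T\bar r^2\le\Delta+\omega C\gamma T\bar r .
$$
For $a,b\ge0$, the inequality $\bar r^2\le a\bar r+b$ implies $\bar r\le a+\sqrt b$. This proves (8).

The sum bound in part 3 is (8) with $\omega=0$ and $c_\gamma=1/2$. Suppose the examples lie in a compact set $Z$. By (3), the iterates lie in the closed convex hull of $CZ\cup\{0,\theta_0\}$, which is compact. Since $r$ is continuous and $r(\theta_t)\to0$, every limit point is stable. ∎

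### 2.4. Linear Convergence at Every Sensitivity

We now recover a linear rate beyond the threshold. Call $\mathcal D$ *compactly sensitive* if there is a compact linear operator $A$ on $\mathcal H$ such that
$$
\ell_\theta-\ell_{\theta'}\ \text{ is }\ \|A(\theta-\theta')\|\text{-Lipschitz on }\mathcal H,\qquad\text{for all }\theta,\theta'\in\mathcal H. \tag{9}
$$
Theorem 3.1 verifies this for Lipschitz label responses.

Condition (9) implies (5) with $\varepsilon=\|A\|$. Indeed, replacing $L_\theta$ by $L_{\theta'}$ and using (2) bounds the left side of (5) by $\rho\|\theta-\theta'\|\|d\|-\frac12\|d\|^2$, where $d=G(\theta')-G(\theta)$.

For $v\in\mathcal H$, let $L^v_\theta(w)=L_\theta(w)-\langle v,w\rangle$, with minimizer $G_v(\theta)$. This amounts to using the regularizer $\frac12\|w-v\|^2$. Since $\|G_v(\theta)-G(\theta)\|\le\|v\|$, a fixed point of $G_v$ has residual at most $\|v\|$ in the original problem.

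**Theorem 2.2.** *Let $\Theta=\mathcal H$, let $\mathcal D$ be compactly sensitive with $\omega=0$, and let $C>0$ be arbitrary. Put $\rho=C\|A\|$. Let $\mathcal V\neq\{0\}$ be a finite-dimensional subspace whose orthogonal projection $P$ satisfies $C\|A(I-P)\|\le1/4$. Then, for Lebesgue-almost every $v\in\mathcal V$:*

1. *$G_v$ has a finite, nonzero number of fixed points.*
2. *From every starting point, iteration (4) with $G_v$ and $\gamma=1/(1+\rho)$ converges to one of them at a linear rate. That is, $\|\theta_t-\theta_{PS}\|\le M\kappa^t$ for some $M<\infty$ and $\kappa<1$.*

A suitable $\mathcal V$ exists because $A$ is compact. The constants $M$ and $\kappa$ depend on the instance and the start. The proof adapts two ideas from optimization: generic linear perturbations remove degeneracy [15], and error bounds yield linear rates [16].

**Proof.** *Step 1: a generic error bound.* Let $\Gamma=\{(\theta,u):u\in\partial L_\theta(\theta)\}$, where the subdifferential is taken with the distribution held fixed. Then $G_v(\theta)=\theta$ exactly when $(\theta,v)\in\Gamma$.

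Take $(\theta,u),(\theta',u')\in\Gamma$ and put $d=\theta-\theta'$. Adding the two strong convexity inequalities and using (9),
$$
\langle u-u',d\rangle\ge\|d\|^2-C\|Ad\|\|d\|\ge\tfrac34\|d\|^2-\rho\|Pd\|\|d\|\ge\tfrac12\|d\|^2-\rho^2\|Pd\|^2 .
$$
With $q=u+\rho^2P\theta$ and $q'=u'+\rho^2P\theta'$, this gives
$$
\|\theta-\theta'\|\le2\|q-q'\|. \tag{10}
$$
Thus $P\theta$ is a Lipschitz function of $q$ on $\Gamma$. Extend it, coordinate by coordinate, to a Lipschitz map $\psi:\mathcal H\to\mathcal V$, and set $U(q)=q-\rho^2\psi(q)$. The map $U$ is Lipschitz and sends $\mathcal V$ into $\mathcal V$. It satisfies $(I-P)U(q)=(I-P)q$, and $U(q)=u$ on $\Gamma$.

By Rademacher's theorem and the area formula [17], almost every $v\in\mathcal V$ has the following property: at every preimage of $v$, the map $U|_{\mathcal V}$ is differentiable with invertible derivative. Fix such a $v$.

Let $\theta^*$ be a fixed point of $G_v$, and let $q^*=v+\rho^2P\theta^*\in\mathcal V$. Then $U(q^*)=v$, so there is $b>0$ with $\|U(e)-v\|\ge b\|e-q^*\|$ for all $e\in\mathcal V$ near $q^*$. For $q\in\mathcal H$ near $q^*$, we therefore have
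$$
\|(I-P)q\|\le\|U(q)-v\|,\qquad
b\|Pq-q^*\|\le\|U(q)-v\|+\operatorname{Lip}(U)\|(I-P)q\|.
$$
Together with (10), these give a constant $M_1$ such that
$$
\|\theta-\theta^*\|\le M_1\|u-v\|\qquad\text{for all }(\theta,u)\in\Gamma\text{ near }(\theta^*,v). \tag{11}
$$
In particular, the fixed points of $G_v$ are isolated.

*Step 2: compactness.* Strong convexity and (9) give $\|G_v(\theta)-G_v(\theta')\|\le C\|A(\theta-\theta')\|$. Hence $G_v$ is continuous and maps bounded sets to relatively compact sets. Also $\|G_v(\theta)-v\|\le C$, because $\ell_\theta$ is 1-Lipschitz. The fixed points thus form a compact set, which is finite by Step 1. The iterates are bounded, and they lie in the closed convex hull of $\theta_0$ and their images under $G_v$. This hull is compact.

*Step 3: descent.* For all $\theta,w$, we claim that
$$
\big|W(\theta,w)-[L_\theta(w)-L_\theta(\theta)]\big|\le\tfrac\rho2\|w-\theta\|^2. \tag{12}
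$$
Put $d=w-\theta$ and $u_s=\theta+sd$. The convex function $\tau\mapsto\ell_\theta(u_\tau)$ is differentiable at almost every $\tau=s$. By (9), it differs from the convex function $\tau\mapsto\ell_{u_s}(u_\tau)$ by a function with Lipschitz constant $s\|A\|\|d\|^2$. The number $-\langle m_{u_s}(u_s),d\rangle$ lies between the one-sided derivatives of the second function at $s$. It is therefore within $s\|A\|\|d\|^2$ of the derivative of the first. Integration proves (12).

Let $\Phi_v=\Phi-\langle v,\cdot\rangle$, and write
$$
w_t=G_v(\theta_t),\qquad r_t=\|w_t-\theta_t\|,\qquad g_t=L^v_{\theta_t}(\theta_t)-L^v_{\theta_t}(w_t)\ge\tfrac12r_t^2 .
$$
By (12), strong convexity and $1-\gamma=\rho\gamma$,
$$
\Phi_v(\theta_{t+1})-\Phi_v(\theta_t)\le-\gamma g_t-\tfrac12\gamma(1-\gamma)r_t^2+\tfrac12\rho\gamma^2r_t^2=-\gamma g_t. \tag{13}
$$
The function $\Phi_v$ is bounded on the compact set containing the iterates, so $r_t\to0$. Limit points exist, and each is a fixed point. There are finitely many fixed points and the steps tend to zero, so $\theta_t$ converges to one fixed point $\theta^*$.

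*Step 4: the rate.* The difference $L_{w_t}-L_{\theta_t}$ is $\rho r_t$-Lipschitz. Hence $w_t$ minimizes $L^v_{w_t}+\rho r_t\|\cdot-w_t\|$. By the subdifferential sum rule, there is $v_t$ with $(w_t,v_t)\in\Gamma$ and $\|v_t-v\|\le\rho r_t$. For large $t$, (11) now gives $\|\theta_t-\theta^*\|\le M_2r_t$, where $M_2=1+\rho M_1$.

Let $e_t=\Phi_v(\theta_t)-\Phi_v(\theta^*)$, which decreases to zero. By (12), for large $t$,
$$
e_t\le L^v_{\theta_t}(\theta_t)-L^v_{\theta_t}(\theta^*)+\tfrac\rho2\|\theta_t-\theta^*\|^2\le(1+\rho M_2^2)\,g_t .
$$
With (13), this shows that $e_t$ decays geometrically. Finally,
$$
\|\theta_t-\theta^*\|^2\le2M_2^2g_t\le2M_2^2e_t/\gamma .\qquad∎
$$

### 2.5. Finite-Sample Analysis

We now take $\Theta=B$ and draw one example per deployment. The procedure starts at $0$ and runs $J$ rounds of $K$ steps. Each round begins at the point $\theta_1$ where the previous one ended, with $w_1=\theta_1$.

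Let $\gamma>0$ and $a_k=2k/(K(K+1))$, so that $\sum_ka_k=1$. At step $k$, draw $s_k$ uniformly from $[0,1]$ and set
$$
\begin{aligned}
\vartheta_k&=w_k+e^{-s_k\gamma a_k}(\theta_k-w_k),& z_k&\sim\mathcal D(\vartheta_k),\\
\theta_{k+1}&=w_k+e^{-\gamma a_k}(\theta_k-w_k),& \hat g_k&=w_k-Cz_k\mathbf 1\{\langle w_k,z_k\rangle<1\},\\
w_{k+1}&=\Pi_B\big(w_k-\tfrac2{k+1}\hat g_k\big),
\end{aligned}\tag{14}
$$
where $\Pi_B$ is projection onto $B$. Thus $w_k$ is trained by stochastic subgradient steps, with the weights of [18], and the deployed model $\vartheta_k$ drifts toward it. Letting an online learner choose the direction, and sampling at a random point of each step, are ideas of Cutkosky, Mehta and Orabona [19].

Choose a round uniformly at random, and let $\mu$ give weight $a_k$ to its model $\vartheta_k$. As in [7], the stability gap of this mixture is
$$
\operatorname{gap}(\mu)=\sum_ka_kL_{\vartheta_k}(\vartheta_k)-\min_u\sum_ka_kL_{\vartheta_k}(u).
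$$

**Theorem 2.3.** *Let $\eta=\dfrac{\Delta}{\gamma J}+\dfrac{8C^2}{K+1}$.*

1. *If $\mathcal D$ is $\varepsilon$-sensitive and $\gamma\rho<1$, a single model $\vartheta$ drawn from $\mu$ satisfies*
$$
\tfrac12\mathbb E\,r(\vartheta)^2\le\mathbb E\operatorname{gap}(\vartheta)\le\frac{\omega^2C^2}{2(1-\gamma^2\rho^2)}+\eta .
$$
2. *With no sensitivity assumption, the support of $\mu$ has diameter at most $2R\gamma$, and*
$$
\mathbb E\operatorname{gap}(\mu)\le\frac{\omega^2C^2}2+\eta+RC\sqrt{\frac2{K+1}} .
$$

**Proof.** Fix a round. Let $\zeta_k=\hat g_k-(w_k-Cm_{\vartheta_k}(w_k))$ and $\bar\zeta=\sum_ka_k\zeta_k$. The $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le C^2$, and $\mathbb E\|\hat g_k\|^2\le(R+C)^2\le4C^2$.

Strong convexity and nonexpansiveness of $\Pi_B$ give, for all $u\in B$ simultaneously,
$$
L_{\vartheta_k}(w_k)-L_{\vartheta_k}(u)\le\tfrac{k-1}4\|w_k-u\|^2-\tfrac{k+1}4\|w_{k+1}-u\|^2+\frac{\|\hat g_k\|^2}{k+1}-\langle\zeta_k,w_k-u\rangle .
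$$
After multiplication by $a_k$, the distances telescope. So for every random $u\in B$,
$$
\mathbb E\sum_ka_k\big[L_{\vartheta_k}(w_k)-L_{\vartheta_k}(u)\big]\le\frac{8C^2}{K+1}+\mathbb E\langle\bar\zeta,u\rangle. \tag{15}
$$

As $s_k$ runs over $[0,1]$, the point $\vartheta_k$ traverses the segment from $\theta_k$ to $\theta_{k+1}$ with velocity $\gamma a_k(w_k-\vartheta_k)$. Hence
$$
W(\theta_k,\theta_{k+1})=\gamma a_k\,\mathbb E_{s_k}\langle F(\vartheta_k),w_k-\vartheta_k\rangle,\qquad
\|\theta_{k+1}-\theta_k\|=\gamma a_k\,\mathbb E_{s_k}\|w_k-\vartheta_k\|.
$$

From now on, expectations also average over the round. Let $\lambda$ be the length of the round's path, and let $S=\mathbb E\sum_ka_k\|w_k-\vartheta_k\|^2$. Then $\lambda\le2R\gamma$, and Jensen's inequality gives $\mathbb E\lambda^2\le\gamma^2S$. Applying (6) to the whole path, and then (1),
$$
-\frac\Delta{\gamma J}-\omega C\sqrt S\le\frac1\gamma\,\mathbb E\sum_kW(\theta_k,\theta_{k+1})
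\le\mathbb E\sum_ka_k\big[L_{\vartheta_k}(w_k)-L_{\vartheta_k}(\vartheta_k)\big]-\frac S2 .
$$
Combining this with (15), for any choice of $u\in B$ in each round,
$$
\mathbb E\sum_ka_k\big[L_{\vartheta_k}(\vartheta_k)-L_{\vartheta_k}(u)\big]\le\eta+\mathbb E\langle\bar\zeta,u\rangle+\omega C\sqrt S-\frac S2. \tag{16}
$$

For part 1, take $u=G(\theta_1)$. It is determined before the round starts, so $\mathbb E\langle\bar\zeta,u\rangle=0$. Since $\|\vartheta_k-\theta_1\|\le\lambda$, (5) gives $L_{\vartheta_k}(u)-\min L_{\vartheta_k}\le\rho^2\lambda^2/2$. Therefore
$$
\mathbb E\operatorname{gap}(\vartheta)\le\eta+\omega C\sqrt S-\tfrac12(1-\gamma^2\rho^2)S .
$$
Maximizing over $S$ proves the claim.

For part 2, let $u$ minimize $\sum_ka_kL_{\vartheta_k}$. It lies in $B$, by (3) applied to the pooled distribution. Moreover,
$$
\mathbb E\langle\bar\zeta,u\rangle\le RC\Big(\sum_ka_k^2\Big)^{1/2}\le RC\sqrt{2/(K+1)} .
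$$
Insert this in (16) and use $\omega C\sqrt S-S/2\le\omega^2C^2/2$. The support of $\mu$ has diameter at most $\lambda$. ∎

When $\omega=0$, part 1 gives $\mathbb E\,r(\vartheta)^2\le\delta^2$ with
$$
\gamma=1/(1+\rho),\qquad J\ge4(1+\rho)\Delta/\delta^2,\qquad K\ge32C^2/\delta^2 .
$$
This holds at every sensitivity. For $\rho<1$ and smooth losses, faster rates are known [3], and we do not claim that this sample bound is optimal.

Part 2 shows that, when $\omega=0$, approximately stable mixtures can be confined to arbitrarily small balls even if the response is discontinuous. The guarantees of [7, 8] for arbitrary maps do not restrict the diameter.

### 2.6. Algorithm for Unknown Sensitivity

At the population level the residual is observable, so $\varepsilon$ need not be estimated.

> **Algorithm 1.** Input: $C$ and a tolerance $\delta$. Set $\bar\Delta=C(1+\log_+C)$.
>
> For $i=0,1,2,\dots$, run (4) from $\theta_0=0$ with $\gamma=2^{-i}$ for $\lceil2^{i+1}\bar\Delta/\delta^2\rceil$ steps. Return the first iterate with $r(\theta_t)\le\delta$.

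Suppose $\mathcal D$ is $\varepsilon$-sensitive on $B$ and $\omega=0$. By (7) and (8), the algorithm stops no later than the first $i$ with $2^i\ge1+\rho$. It therefore uses at most
$$
8(1+\rho)\bar\Delta/\delta^2+\log_2(1+\rho)+2
$$
deployments, and it never changes $C$.

## 3. Theoretical Evaluations

We first identify distribution maps without circulation, and then show that the bounds of Theorem 2.1 are sharp.

### 3.1. Data Distribution Maps

Assume $\|\phi\|\le1$. We call a population *score-driven* if it responds as follows.

- An individual has a type $\xi$, drawn from a fixed law. The type specifies a menu $S_\xi$ of feature vectors, a sign $\sigma_\xi\in\{\pm1\}$, and a function $p_\xi:\mathbb R\to[0,1]$.
- The individual chooses $x_\xi(\theta)\in\arg\max_{x\in S_\xi}\sigma_\xi\langle\theta,\phi(x)\rangle$ and receives the score $V_\xi(\theta)=\langle\theta,\phi(x_\xi(\theta))\rangle$.
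- The label is $+1$ with probability $p_\xi(V_\xi(\theta))$.

We assume that the maxima are attained and that $x_\xi(\theta)$ and $p_\xi(s)$ are jointly Borel measurable. Ties may be broken arbitrarily, and $p_\xi$ need be neither monotone nor continuous. Singleton menus give outcome performativity [20].

**Theorem 3.1.**

1. *Every score-driven population has $\omega=0$. If a fixed fraction $\beta$ of it is replaced by an arbitrary distribution map, then $\omega\le\beta$.*
2. *If the menus are singletons and every $p_\xi$ is $a$-Lipschitz, then $\mathcal D$ is compactly sensitive with $\|A\|\le2a$. Thus Theorems 2.1–2.3 apply, with $\omega=0$, for all $a$ and $C$.*

**Proof.** Put $h_\xi(s)=p_\xi(s)\mathbf 1\{s<1\}-(1-p_\xi(s))\mathbf 1\{s>-1\}$. Averaging over the label gives
$$
m_\theta(\theta)=\mathbb E_\xi\big[h_\xi(V_\xi(\theta))\,\phi(x_\xi(\theta))\big].
$$
Along a segment $u_s=\theta+sd$, the function $b(s)=V_\xi(u_s)$ is Lipschitz. We use the envelope argument [21]. The function $\tau\mapsto b(\tau)-\langle u_\tau,\phi(x_\xi(u_s))\rangle$ has an extremum at $\tau=s$. Hence $b'(s)=\langle d,\phi(x_\xi(u_s))\rangle$ wherever $b'(s)$ exists.

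The substitution rule holds for Lipschitz $b$ and bounded Borel $h_\xi$. Together with Fubini's theorem, it gives
$$
\int_0^1\langle m_{u_s}(u_s),d\rangle\,ds=\mathbb E_\xi\int_0^1h_\xi(b(s))b'(s)\,ds
=\mathbb E_\xi\int_{V_\xi(\theta)}^{V_\xi(\theta+d)}h_\xi(\tau)\,d\tau .
$$
These terms cancel around any closed polygon, so $\omega=0$. An arbitrary fraction $\beta$ contributes a field of norm at most $\beta$. This proves part 1.

For part 2, write $\phi_\xi=\phi(x_\xi)$ and $\chi(s)=(1-s)_+-(1+s)_+$. Then
$$
\ell_\theta(w)-\ell_{\theta'}(w)=\mathbb E_\xi\Big[\big(p_\xi(\langle\theta,\phi_\xi\rangle)-p_\xi(\langle\theta',\phi_\xi\rangle)\big)\,\chi(\langle w,\phi_\xi\rangle)\Big].
$$
Since $\chi$ is 2-Lipschitz, this function of $w$ has Lipschitz constant at most
$$
2a\,\mathbb E|\langle\theta-\theta',\phi_\xi\rangle|\le2a\|\Sigma^{1/2}(\theta-\theta')\|,\qquad \Sigma=\mathbb E[\phi_\xi\otimes\phi_\xi].
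$$
The operator $\Sigma$ has trace at most one. So $A=2a\Sigma^{1/2}$ is compact and $\|A\|\le2a$. ∎

**Relation to the maps in [1].** In the feature response simulated in [1], each individual selects the lowest-scoring of 100 random nearby points. This is score-driven, with the candidates included in $\xi$. The label-flipping map of [1] is score-driven once its normalizing constants are held fixed.

Both maps can be discontinuous. Part 2 of Theorem 2.3 applies to them regardless, while the single-model results also need (5). We do not claim that the additive shift $x\mapsto x-d\theta$ has zero circulation.

**Damping and genericity are needed.** Take $\mathcal H=\mathbb R$, $\phi\equiv1$ and $C=1$, so that $G(\theta)=2p(\theta)-1$.

- If $p(s)$ is $\frac12-s$ clipped to $[0,1]$, undamped RRM started at $1$ alternates between $1$ and $-1$.
- If $p(s)=\frac12(1+s-s^3)$ on $[-1,1]$ and $\frac12$ elsewhere, then (4) reads $\theta_{t+1}=\theta_t-\gamma\theta_t^3$ near zero. Convergence is sublinear, so the exceptional set in Theorem 2.2 can be nonempty.

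### 3.2. Lower Bounds

We use two published results.

**(R1)** In an infinite-dimensional normed space, there is a Lipschitz map $N$ from the unit ball to the unit sphere that fixes the sphere pointwise [22].

**(R2)** [23, Sections 4–5] There is an absolute constant $\Lambda$ with the following property. For each $T\ge1$, there are a dimension $n$ and a random function $f:\mathbb R^n\to\mathbb R$ such that $\nabla f$ is $\Lambda$-Lipschitz, $\|\nabla f\|\le23\sqrt T$, and $f(0)-\inf f\le12T$. For any randomized algorithm that queries $\nabla f$, with probability at least $1/2$, all of its first $T$ queries $x$ satisfy $\|\nabla f(x)+x/5\|\ge1/2$. (The hard function of [23] is $f(x)+\|x\|^2/10$.)

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for all $C>0$ and $\rho=\varepsilon C>1$, with $\Theta=B$ and $\theta_0=0$.*

1. *If $0<\omega_0C\le cR\min\{1,\rho-1\}$, there is an $\varepsilon$-sensitive map on $\ell_2$ with $\omega=\omega_0$ such that every model has $r(\theta)\ge\omega C$.*
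2. *If $0<\Delta_0\le cR^2(\rho-1)/\rho^2$ and $\delta>0$, there is a random $\varepsilon$-sensitive map with $\omega=0$ and $\Delta\le\Delta_0$ that has the following property. For any randomized learner that observes each induced distribution exactly, with probability at least $1/2$, its first $\lfloor c(\rho-1)\Delta_0/\delta^2\rfloor$ deployed models all have residual at least $\delta$.*

**Proof.** As in [6], we encode a fixed-point problem in the data. Let $Q:\mathcal H\to\mathcal H$ be $\rho$-Lipschitz with $\|Q\|\le R/2$ everywhere. Use the linear kernel, and let $z=Q(\theta)/C$ almost surely under $\mathcal D(\theta)$.

Then $\|z\|\le1/2$, and $\langle w,z\rangle\le R^2/(2C)<1$ for $w\in B$. On $B$ we thus have
$$
L_\theta(w)=C+\tfrac12\|w\|^2-\langle w,Q(\theta)\rangle .
$$
It follows that $G=Q$, and that $F(\theta)=\theta-Q(\theta)$ on $B$. The map is $\varepsilon$-sensitive, both in our sense and in that of [1]. Below, $\Pi_b$ denotes projection onto the centered ball of radius $b$.

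*Part 1.* Take $N$ from (R1) for $\ell_2$, put $b=R/4$, and define
$$
Q(\theta)=\Pi_b\theta-\omega_0C\,N(\Pi_b\theta/b).
$$
For small $c$, we have $\|Q\|\le R/2$ and $\operatorname{Lip}(Q)\le1+\omega_0C\operatorname{Lip}(N)/b\le\rho$. The field $\theta-\Pi_b\theta$ is the gradient of $\frac12(\|\theta\|-b)_+^2$, so $\omega\le\omega_0$.

The residual equals $\omega_0C$ when $\|\theta\|\le b$, and $\|\theta\|-b+\omega_0C$ otherwise. So $r\ge\omega_0C$ everywhere. Letting $T\to\infty$ and then $\gamma\to0$ in (8) gives $\omega\ge\omega_0$.

*Part 2.* Set
$$
\lambda=\frac{\rho-1}{\Lambda+1},\qquad T=\Big\lfloor\frac{\lambda\Delta_0}{48\delta^2}\Big\rfloor,\qquad s=\frac{2\delta}\lambda,\qquad b=\frac{240\,\delta\sqrt T}\lambda .
$$
For small $c$, it suffices to prove the claim for the first $T$ deployments, and we may assume $T\ge1$. With $f$ from (R2), define
$$
Q(\theta)=(1-\lambda/5)\,\Pi_b\theta-2\delta\,\nabla f(\theta/s).
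$$
Then $\operatorname{Lip}(Q)\le1+\lambda/5+\lambda\Lambda\le\rho$. Also
$$
\|Q\|\le\delta\sqrt T\,(240/\lambda+94)=O\big(\rho\sqrt{\Delta_0/(\rho-1)}\big),
$$
which is at most $R/2$ for small $c$.

The field $\theta-Q(\theta)$ is the gradient of the sum of $2\delta s f(\theta/s)$ and a nonnegative radial function vanishing at $0$. Hence $\omega=0$ and $\Delta\le24\delta sT\le\Delta_0$.

If $\|\theta\|>b$, then $r(\theta)\ge\lambda b/5-46\delta\sqrt T\ge2\delta$. If $\|\theta\|\le b$, then $r(\theta)=2\delta\|\nabla f(x)+x/5\|$ with $x=\theta/s$. A deployment at $\theta$ can be simulated by one query of $\nabla f$ at $x$, so (R2) finishes the proof. ∎

By part 1, the limiting bound $\omega C$ in (8) cannot be multiplied by any constant below one, because no better model need exist. By part 2, for $\rho\ge2$ and $\Delta$ in the stated range, the $O((1+\rho)\Delta/\delta^2)$ deployments of Theorem 2.1 are optimal up to an absolute constant. This lower bound is over all maps with $\omega=0$. Score-driven subclasses may be easier.

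## 4. Conclusion

We extended the stability theorem of [1] from $\varepsilon C<1$ to all $\varepsilon$ and $C$. Damped retraining attains every residual above $\omega C$, and this bound is sharp. For score-driven populations $\omega$ vanishes, and with Lipschitz label responses convergence is generically linear, so $C$ can be chosen for accuracy. Two questions remain open: the optimal sample complexity above the threshold, and quantitative bounds on the generic linear rate.
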